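\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Graph-Dependent Implicit Regularisation for Distributed\\ Stochastic Subgradient Descent on Arbitrarily Split Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex smooth losses and independent local datasets, distributed stochastic subgradient descent (Distributed SGD) is known to satisfy a generalisation bound that does not depend on the communication graph. We show that this fails when an i.i.d.\ sample of size $N$ is split among the agents in a way that depends on the data, and we determine what replaces it. Our upper bounds hold for every split and every adaptively chosen sequence of graphs with spectral gap at least $\gamma$. Our lower bounds hold on fixed graphs, including cycles, grids, vertex-transitive expanders and a single pair of agents. Under a condition on the batch size that full local gradients always satisfy, $\widetilde\Theta(N/\gamma)$ iterations are necessary and sufficient to guarantee the centralised rate for smooth losses, although $N^{3/4}/\gamma$ suffice for the training error. For non-smooth losses, multi-pass Distributed SGD needs $\widetilde\Theta(N^2/\gamma)$ iterations, for every batch size. The upper bounds use the Gaussian width of the set of models to which disagreement between agents can steer the algorithm. The lower bounds use the split to write an error-correcting sketch of the sample into the model.
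\end{abstract}

\section{Introduction}

A learning algorithm that visits its training data many times needs some protection against overfitting. For convex problems, a small step size and early stopping provide it. The usual proof goes through stability: replacing one observation barely moves the output, so training and test performance are close \citep{hardt,bassily}.

In multi-agent learning, $n$ agents hold $m$ observations each and alternate between local subgradient steps and averaging with their neighbours \citep{nedic}. \citet{rr} extended the stability analysis to this setting. For smooth losses they proved a Generalisation Error bound that is the same on every graph. The spectral gap $\gamma$ of the communication matrix enters only their Optimisation Error bound. Balancing the two, they recover the centralised rate $\widetilde O(1/\sqrt{nm})$ with a step size of order $\gamma/\sqrt{nm}$ and about $nm/\gamma$ iterations. They give numerical evidence, but no lower bound, for the need to tune by the graph. They also propose treating the graph as a regularisation parameter, and ask about adaptive schemes.

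The role of the graph has been debated since. \citet{sun} and \citet{zhu} obtained generalisation bounds that deteriorate as $\gamma\to0$, for a variant of the algorithm. \citet{lebars} showed that such terms can be removed, even if the agents sample from different distributions. High-probability bounds are given by \citet{wang}. Experiments, on the other hand, show that disagreement between agents can harm test accuracy \citep{kong}.

These stability analyses require the local datasets to be independent, and the graph to be independent of them. Neither need be true. A pooled sample may be sharded by label, by cluster or by location, and sorting before sharding is a standard benchmark \citep{mcmahan}. The graph may be learned from the data \citep{dandi,lebarstop} or adapted to the iterates \citep{kong}. Optimisation bounds tolerate arbitrary local datasets. Stability proofs do not, because replacing one observation may now rearrange the whole network. The same restriction appears in centralised results on batch schedules \citep{niko}. We are not aware of earlier work that determines how implicit regularisation behaves without it.

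\subsection{Contributions}

We study Distributed SGD when the pooled sample of size $N=nm$ is i.i.d., but its placement on the agents and the communication matrices may depend on it. Let $\eta$ be the step size and $t$ the time horizon, and write
\[
\tau:=\eta t,\qquad \delta:=\eta/\gamma .
\]
The quantity $\delta$ is the scale of the disagreement between agents. For smooth losses, it contributes only $\delta^2$ to the error on the training set. We show that its worst-case contribution to the Test Error is
\[
\min\Big\{\tau\delta^2,\ \frac{\tau^2\delta}{N}\Big\},
\]
up to logarithms, in the range of parameters given in Corollary~\ref{cor:smooth}. At the statistically optimal value $\tau=\sqrt N$, this exceeds $\delta^2$ by a factor of up to $\sqrt N$. Our contributions are the following.
\begin{enumerate}
\item \textbf{Guarantees for arbitrary splits and adaptive graphs.} We bound the Test Error for every rule that places the data and selects the communication matrices, subject only to a lower bound on the spectral gap.
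\item \textbf{The spectral gap governs generalisation.} We prove matching lower bounds on fixed graphs, for any $n\ge2$ and $m\ge2$. There are parameters for which a random split has Test Error $\widetilde O(N^{-1/3})$, while another split of the same sample has the same training guarantee and Test Error $\widetilde\Omega(1)$.
\item \textbf{Optimal implicit regularisation.} For smooth losses, the step size and stopping time of \citet{rr} are safe on data-dependent networks, and they cannot be improved beyond logarithms. For non-smooth losses, the time horizon needed in the multi-pass regime is $\widetilde\Theta(N^2/\gamma)$.
\end{enumerate}
The smooth bounds match when the local batch size is at least $\gamma\sqrt{m/n}$. This always holds for full local gradients. With one observation per step, it holds for $m$ up to order $n^5$ on the cycle and $n^3$ on the grid. For smaller batches, our upper bound has a sampling term that we do not know to be necessary.

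Sections~\ref{sec:setting} and~\ref{sec:alg} describe the setting and the algorithm. Section~\ref{sec:results} states the main results and Section~\ref{sec:tools} their ingredients. Section~\ref{sec:conc} concludes. Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the lower bounds.

\section{Multi-Agent Learning}\label{sec:setting}

Let $Z_1,\dots,Z_N$ be i.i.d.\ copies of an observation $Z$. Given a loss $\ell$ on $\R^d$, write $\ell_i:=\ell(\,\cdot\,,Z_i)$. The Test Risk and the empirical risk are
\[
r(x):=\E\,\ell(x,Z),\qquad R(x):=\frac1N\sum_{i=1}^N\ell_i(x).
\]
A loss and a distribution form a \emph{Lipschitz problem} if every $\ell(\,\cdot\,,z)$ is convex and $1$-Lipschitz, and $r$ has a minimiser $x^\star$ with $\|x^\star\|\le1$. They form a \emph{smooth problem} if, in addition, every $\nabla\ell(\,\cdot\,,z)$ is $1$-Lipschitz. The norm is Euclidean and the dimension is unrestricted.

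Let $V=[n]$, with $n\ge 2$, be the set of agents. A \emph{placement} is a partition of $[N]$ into sets $\mathcal D_v$, $v\in V$, of size $m$. It may be any measurable function of $Z_1,\dots,Z_N$. We write $v(i)$ for the agent that holds observation $i$. For any model $X$ computed from the data,
\[
\underbrace{\E\,r(X)-r(x^\star)}_{\text{Test Error}}
=\underbrace{\E[r(X)-R(X)]}_{\text{Generalisation Error}}
+\underbrace{\E[R(X)-R(x^\star)]}_{\text{Optimisation Error}} .
\]
We measure the Optimisation Error against $x^\star$, so no assumption on empirical minimisers is needed.

\section{Distributed Stochastic Subgradient Descent}\label{sec:alg}

Fix a batch size $b\in[m]$. At step $s$, each agent $v$ draws a uniform subset $\mathcal B^s_v\subseteq\mathcal D_v$ of size $b$ using fresh independent randomness. Starting from $X^1_v=0$, the iterates are
\begin{equation}\label{eq:alg}
X^{s+1}_v=\sum_{v'\in V}(P_s)_{vv'}\big(X^s_{v'}-\eta G^s_{v'}\big),
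\qquad G^s_v:=\frac1b\sum_{i\in\mathcal B^s_v}\partial\ell_i(X^s_v).
\end{equation}
Each $P_s$ is doubly stochastic and satisfies $\|P_s-J\|\le1-\gamma$ in operator norm, where $J:=\frac1n\mathbf 1\mathbf 1^\top$ and $\gamma\in(0,1]$ is deterministic. Subject to this, $P_s$ may be any function of the data and of the batches drawn up to step $s$. We call the placement together with the matrices a \emph{data-dependent network}. The setting of \citet{rr} has $b=1$, a fixed placement and a fixed matrix.

Agent $v$ outputs $\widehat X_v:=\frac1t\sum_{s=1}^tX^s_v$. We denote the network averages of $X^s_v$ and $\widehat X_v$ by $\overline X^s$ and $\widehat X$. The conditional variance of $G^s_v$ is at most $\sigma^2$, where $\sigma^2:=1/b$ if $b<m$ and $\sigma^2:=0$ if $b=m$.

\section{Results}\label{sec:results}

Throughout this section, $\eta\le1/4$, $1\le\tau\le N$, and $N$ exceeds a constant. We write $A\lesssim B$, or $A=\widetilde O(B)$, if $A\le(\log N)^cB$ for a constant $c$, and $A\simeq B$ if this holds in both directions. When such a relation is a hypothesis, the constants in the conclusion may depend on its exponent. The notation $O(\,\cdot\,)$ hides absolute constants only.

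The lower bounds concern a single matrix $P_s=P$, chosen before the data.

\begin{assumption}\label{ass}
We have $m\ge2$. The matrix $P$ is symmetric and doubly stochastic, with $\|P-J\|=1-\gamma\in[1/2,1)$. There is $\psi\in\R^n$ with
\[
P\psi=(1-\gamma)\psi,\qquad\|\psi\|_\infty=1,\qquad
\nu:=\frac1n\|\psi\|_1\ge\frac1{2\sqrt{\log 2n}} .
\]
\end{assumption}

\begin{remark}
Such a $\psi$ exists whenever $1-\gamma$ is an eigenvalue of $P$ and $P$ is invariant under a transitive group of permutations. Indeed, a standard Gaussian vector $g$ in the eigenspace has identically distributed entries, so $\E\|g\|_1/n\ge\E\|g\|_\infty/\sqrt{\pi\log 2n}$. This covers the lazy random walk on any connected vertex-transitive graph for which $\gamma\le1/2$. On the grid with the usual Laplacian weights, a cosine eigenvector has $\nu\ge1/2$.
\end{remark}

For fixed $P,m,b,\eta,t$, let $\mathcal W_{\rm sm}$ be the supremum of $\max_v\E\,r(\widehat X_v)-r(x^\star)$ over smooth problems and placements. Define $\mathcal W_{\rm Lip}$ in the same way for Lipschitz problems. We call a run \emph{multi-pass} if $bt\ge m\log^{10}N$.

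\subsection{Smooth Losses}

We give the upper bound, then the lower bound, and then their consequences for tuning.

\begin{theorem}[Test Error upper bound for smooth losses]\label{thm:upper}
For every smooth problem, every data-dependent network and every $v\in V$,
\[
\E\,r(\widehat X_v)-r(x^\star)\lesssim
\frac1\tau+\frac\tau N+\delta^2+\frac{\tau\eta\sigma^2}{n}
+\min\Big\{\tau\delta^2,\ \frac{\tau^2\delta}{N}+\tau\delta^4\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

\begin{theorem}[Test Error lower bound for smooth losses]\label{thm:lower}
Under Assumption~\ref{ass}, $\mathcal W_{\rm sm}\gtrsim 1/\tau+\tau/N+\min\{1,\delta^2\}$. If the run is multi-pass and $\delta^2\lesssim\tau/N$, then also
\[
\mathcal W_{\rm sm}\gtrsim\min\Big\{1,\ \tau\delta^2,\ \frac{\tau^2\delta}N\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:final}.\end{proof}

The condition $\delta^2\lesssim\tau/N$ says that the network term in the Optimisation Error bound (Lemma~\ref{lem:opt}) is already no larger than the statistical term.

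\begin{corollary}[Implicit regularisation for smooth losses]\label{cor:smooth}
Let $b\ge\gamma\sqrt{m/n}$.
\begin{enumerate}
\item[(a)] The choice $\eta=\gamma/\sqrt N$, $t=\lceil N/\gamma\rceil$ gives Test Error $\widetilde O(N^{-1/2})$ on every data-dependent network.
\item[(b)] Under Assumption~\ref{ass}, $\mathcal W_{\rm sm}\lesssim N^{-1/2}$ implies $\eta\lesssim\gamma/\sqrt N$ and $t\gtrsim N/\gamma$.
\item[(c)] Under Assumption~\ref{ass}, every multi-pass run with $\tau\ge\sqrt N$ and $\delta^2\le\tau/N$ satisfies
\[
\min\{1,\mathcal W_{\rm sm}\}\simeq\min\Big\{1,\ \frac\tau N+\min\Big\{\tau\delta^2,\frac{\tau^2\delta}N\Big\}\Big\}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The condition on $b$ gives $\tau\eta\sigma^2/n\le\tau\delta/\sqrt N$, which yields (a). This quantity is at most $\tau\delta^2+\tau/N$, and it is at most $\tau^2\delta/N$ if $\tau\ge\sqrt N$. Also, $\delta^2\le\tau/N\le1$ implies $\tau\delta^4\le\tau^2\delta/N$. This yields (c).

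For (b), the first bound of Theorem~\ref{thm:lower} forces $\tau\simeq\sqrt N$ and $\delta^2\lesssim N^{-1/2}$. As $t=\tau/(\gamma\delta)$, we get $bt/m\gtrsim N^{1/4}$, so the second bound applies. It gives $\min\{\sqrt N\delta^2,\delta\}\lesssim N^{-1/2}$, that is, $\delta\lesssim N^{-1/2}$.
\end{proof}

If the placement and the matrix are fixed in advance, every iterate has Generalisation Error at most $2\tau/N$. This is proved by \citet{rr} for $b=1$, and their proof applies to any $b$. Together with Lemma~\ref{lem:opt}, it gives the following comparison for $b\ge\gamma\sqrt{m/n}$.

\begin{center}
\begin{tabular}{l|l|l}
Error to be made $\widetilde O(N^{-1/2})$ & Step size & Iterations\\ \hline
Optimisation Error, any network & $\gamma N^{-1/4}$ & $N^{3/4}/\gamma$ suffice\\
Test Error, network fixed in advance & $\gamma N^{-1/4}$ & $N^{3/4}/\gamma$ suffice\\
Test Error, data-dependent network & $\gamma N^{-1/2}$ & $\widetilde\Theta(N/\gamma)$ necessary and sufficient
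\end{tabular}
\end{center}

The separation can be much larger. Take $\tau=N^{2/3}$ and $\delta=N^{-1/3}$. The Optimisation Error is then $\widetilde O(N^{-1/3})$ for every placement, and so is the Test Error for a random placement. Theorem~\ref{thm:lower} gives $\mathcal W_{\rm sm}\gtrsim1$.

\subsection{Non-Smooth Losses}

Without smoothness, no condition on the batch size is needed.

\begin{theorem}[Test Error bounds for Lipschitz losses]\label{thm:lip}
For every Lipschitz problem, every data-dependent network and every $v\in V$,
\[
\E\,r(\widehat X_v)-r(x^\star)\lesssim\frac1\tau+\frac\tau N+\sqrt{\tau\delta}.
\]
Under Assumption~\ref{ass}, $\mathcal W_{\rm Lip}\gtrsim1/\tau+\tau/N+\min\{1,\delta\}$. If moreover the run is multi-pass and $\delta\lesssim\tau/N$, then
\[
\mathcal W_{\rm Lip}\simeq\frac1\tau+\frac\tau N+\sqrt{\tau\delta}.
\]
\end{theorem}
\begin{proof}See Appendices~\ref{app:test} and~\ref{app:final}.\end{proof}

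\begin{corollary}[Implicit regularisation for Lipschitz losses]
The choice $\eta=\gamma N^{-3/2}$, $t=\lceil N^2/\gamma\rceil$ gives Test Error $\widetilde O(N^{-1/2})$ on every data-dependent network. Under Assumption~\ref{ass}, a multi-pass run with $\mathcal W_{\rm Lip}\lesssim N^{-1/2}$ has $t\gtrsim N^2/\gamma$.
\end{corollary}
\begin{proof}
The first claim follows by substitution. For the second, Theorem~\ref{thm:lip} first forces $\tau\simeq\sqrt N$ and $\delta\lesssim\tau/N$, and then $\tau\delta\lesssim1/N$.
\end{proof}

The factor $N^2$ is already needed by centralised gradient descent \citep{amir}. The corollary shows that the inverse spectral gap multiplies it.

\section{Generalisation and Optimisation Error Bounds}\label{sec:tools}

This section presents the ingredients of the proofs. We start with the Optimisation Error, continue with the tools that replace stability, and end with the construction behind the lower bounds. Set
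\[
\Lambda:=\delta\log(en),\qquad \xi^s_i:=X^s_{v(i)}-\overline X^s,\qquad
\mathcal E_0:=\frac1\tau+\frac\tau N+\Lambda^2+\frac{\eta\sigma^2}n .
\]
Lemmas~\ref{lem:opt}--\ref{lem:width} concern smooth problems with $\eta\le1/4$ and $\tau\ge1$.

\subsection{Optimisation Error Bound}

A quadratic network term is familiar from decentralised optimisation \citep{koloskova}. We need the following version.

\begin{lemma}[Optimisation Error]\label{lem:opt}
On every data-dependent network, for every $v\in V$,
\[
\frac1t\sum_{s=1}^t\E[R(X^s_v)-R(x^\star)]\le O(\mathcal E_0).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

\subsection{Generalisation through Gaussian Width}

The network average follows gradient descent in which observation $i$ is evaluated at a point displaced by $\xi^s_i$. We regard these displacements as controls. Given a held-out set $I\subset[N]$ of size $k\le N/2$ and controls $\zeta^s_i\in\R^d$, define
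\begin{equation}\label{eq:Y}
Y^1=0,\qquad Y^{s+1}=Y^s-\frac\eta{N-k}\sum_{i\notin I}\nabla\ell_i(Y^s+\zeta^s_i),\qquad \widehat Y:=\frac1t\sum_{s=1}^tY^s .
\end{equation}
This process can imitate Distributed SGD without running the network.

\begin{lemma}[Tracking]\label{lem:track}
Let $I$ be uniform among sets of size $k$ and independent of the data and the run. Let $\zeta^s$ be determined by the data and the run before the batches of step $s$ are drawn. Then
\[
\E\|\widehat X-\widehat Y\|^2=O\Big(\frac\eta N\sum_{s\le t}\sum_i\E\|\xi^s_i-\zeta^s_i\|^2+\frac{\tau\eta\sigma^2}n+\frac{k\tau^2}{N^2}\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:track}.\end{proof}

The Gaussian width of a bounded set is $\gw(A):=\E\sup_{x\in A}\ip gx$, with $g$ standard Gaussian. It is additive under Minkowski sums and unchanged by taking convex hulls. By the Sudakov--Fernique inequality, it does not increase under $1$-Lipschitz maps \citep{lt}.

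\begin{lemma}[Width of the reachable set]\label{lem:width}
Let $A$ be the set of values of $\widehat Y$ as all the controls range over a bounded set $\Xi$. Then $\gw(A)\le2\tau\gw(\Xi)$.
\end{lemma}
\begin{proof}
The maps $T_i(x):=x-\nabla\ell_i(x)$ are $1$-Lipschitz, and
\[
Y^{s+1}=(1-\eta)Y^s+\frac\eta{N-k}\sum_{i\notin I}\big(T_i(Y^s+\zeta^s_i)-\zeta^s_i\big).
\]
If $A_s$ is the set of values of $Y^s$, then $\gw(A_{s+1})\le(1-\eta)\gw(A_s)+\eta(\gw(A_s)+2\gw(\Xi))$. Finally, $\gw(A_1)=0$ and $A\subseteq\frac1t\sum_sA_s$.
\end{proof}

We will apply uniform convergence over $A$ to the held-out observations only. This costs about $\tau^2\delta^2/k$, while holding them out costs $k\tau^2/N^2$. The choice $k\approx N\delta$ produces the term $\tau^2\delta/N$. The argument is related to hypothesis set stability \citep{foster}. Its localisation step adapts ideas of \citet{srebro} and \citet{liang}.

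\subsection{Overfitting through the Placement}

\begin{proposition}[A placement that overfits]\label{prop:hard}
Let Assumption~\ref{ass} hold, let $N$ exceed an absolute constant, and put $\Lg:=\log N$. Suppose that $\eta>0$ and $t$ give a multi-pass run with
\begin{equation}\label{eq:regime}
\delta\le\Lg^{-10},\qquad\tau\delta\ge\Lg^{10},\qquad\Lg^{10}\le N\delta^2\le\tau .
\end{equation}
Then there are a convex, $O(1)$-Lipschitz, $O(1)$-smooth loss in dimension $O(N^3)$, a distribution with $x^\star=0$, and a placement, such that
\[
\E\,r(\widehat X)-r(x^\star)\gtrsim\min\{\epsilon_0,\epsilon_0^2\},\qquad
\epsilon_0^2:=\min\{\tau\delta^2,\tau^2\delta/N\}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

The construction has three parts. First, gradient descent computes a blurred copy of the sample, which identifies it up to about $N\delta$ observations. This much is compatible with stability. Second, the placement supplies about $N\delta$ further bits, which single out the sample among its neighbours. To do so, it creates a lasting disagreement along $\psi$, and it encodes each bit in the side of the graph on which a certain type of observation is placed. Third, a penalty punishes any model that identifies a sample not containing the current observation. The training data do not trigger it, and almost every test point does.

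Penalties that vanish on the sample come from \citet{shalev} and \citet{feldman}. Storing the sample in the iterate is used by \citet{schliserman} and \citet{livni}, and see also \citet{burla}. The extra bits play the role of a secure sketch \citep{dodis}. Unlike the non-smooth lower bounds for gradient descent, our construction keeps every update non-expansive.

\section{Conclusion}\label{sec:conc}

Graph-independent generalisation of Distributed SGD relies on the independence between the network and the data. Without it, implicit regularisation still recovers the centralised rate, but the spectral gap enters the Generalisation Error. The step size must then be polynomially smaller than optimisation alone requires.

Our lower bounds are worst-case statements, in which the problem depends on the graph and on the algorithmic parameters. They do not show that any particular sharding rule used in practice overfits, and it would be useful to know which rules are harmless. For smooth losses, it also remains open whether the terms $\tau\eta\sigma^2/n$ and $\tau\delta^4$ in Theorem~\ref{thm:upper} are necessary.

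\appendix

\section{Proofs of Upper Bounds}\label{app:upper}

After fixing notation, we prove Lemmas~\ref{lem:opt} and~\ref{lem:track}, then a localised uniform bound, and finally the Test Error upper bounds.

\subsection{Setup}

Put $\Phi_{j,s}:=P_{s-1}\cdots P_j-J$. Then $\|\Phi_{j,s}\|\le(1-\gamma)^{s-j}$, and every row of $\Phi_{j,s}$ has $\ell_1$ norm at most $\min\{2,\sqrt n\,e^{-\gamma(s-j)}\}$. Unrolling \eqref{eq:alg} and comparing the sum with an integral gives
\begin{equation}\label{eq:network}
X^s_v-\overline X^s=-\eta\sum_{j<s}\sum_{v'}(\Phi_{j,s})_{vv'}G^j_{v'},
\qquad\eta\sum_{j<s}\sum_{v'}|(\Phi_{j,s})_{vv'}|\le\min\{\Lambda,2\tau\}.
\end{equation}
In particular $\|\xi^s_i\|\le\Lambda$. Let $\mathcal F_s$ be generated by the data and everything that precedes the batches of step $s$. Then
\begin{equation}\label{eq:mean}
\overline X^{s+1}=\overline X^s-\frac\eta N\sum_i\partial\ell_i(\overline X^s+\xi^s_i)-\eta M^s,
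\qquad\E[M^s|\mathcal F_s]=0,\quad\E\|M^s\|^2\le\frac{\sigma^2}n .
\end{equation}

For a smooth problem, let $g_i:=\nabla\ell_i(x^\star)$ and $\bar g:=\frac1N\sum_ig_i$, so that $\E\|\bar g\|^2\le1/N$. Define
\[
D_i(x):=\ell_i(x)-\ell_i(x^\star)-\ip{g_i}{x-x^\star}.
\]
For fixed $x$ we have $\E D_i(x)=r(x)-r(x^\star)$. Every non-negative $1$-smooth function $D$, such as $D_i$ or $r-r(x^\star)$, satisfies $\|\nabla D\|^2\le2D$. Hence $\sqrt{2D}$ is $1$-Lipschitz, and
\begin{equation}\label{eq:tri}
D(x)\le2D(x')+\|x-x'\|^2 .
\end{equation}

We use two known facts about centralised full-batch subgradient descent on $R$ with step size $\eta$. Replacing one observation moves each of its first $t$ iterates by at most $2\tau/N$ for smooth problems (\citealp{hardt}; \citealp[Section 4.1]{fv}). For Lipschitz problems, the bound is $4(\tau/N+\eta\sqrt t)$ \citep{bassily}. Together with the textbook regret bounds, these show that its averaged iterate, started at $0$, has Test Error
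\begin{equation}\label{eq:central}
O(1/\tau+\tau/N)\ \text{ (smooth)},\qquad O(1/\tau+\tau/N+\sqrt{\tau\eta})\ \text{ (Lipschitz)}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Let $d_i:=\nabla D_i(X^s_{v(i)})$. As $D_i$ is convex and $1$-smooth, with minimum value $0$ at $x^\star$,
\[
\ip{d_i}{\overline X^s-x^\star}\ge D_i(X^s_{v(i)})+\tfrac12\|d_i\|^2-\Lambda\|d_i\| .
\]
Put $a_s:=\E\|\overline X^s-x^\star\|^2$ and expand \eqref{eq:mean}, using $\nabla\ell_i(X^s_{v(i)})=g_i+d_i$. Since $-(1-2\eta)\|d_i\|^2+2\Lambda\|d_i\|\le2\Lambda^2$, we obtain
\[
a_{s+1}\le a_s-\frac{2\eta}N\sum_i\E D_i(X^s_{v(i)})+2\eta\sqrt{\frac{a_s}N}+2\eta\Lambda^2+\frac{2\eta^2}N+\frac{\eta^2\sigma^2}n .
\]
Sum over $s$ and solve the resulting quadratic inequality for $\max_sa_s$. This gives
\begin{equation}\label{eq:train}
\max_{s\le t+1}a_s=O(\tau\mathcal E_0),\qquad\frac1{tN}\sum_{s\le t}\sum_i\E D_i(X^s_{v(i)})=O(\mathcal E_0).
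\end{equation}
By \eqref{eq:tri}, the second bound also holds with $X^s_v$ or $\overline X^s$ in place of $X^s_{v(i)}$. To conclude, note that $R(x)-R(x^\star)=\frac1N\sum_iD_i(x)+\ip{\bar g}{x-x^\star}$. At $x=X^s_v$, the last term has expectation $O(\sqrt{\tau\mathcal E_0/N})=O(\mathcal E_0)$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

Let $\Delta^s:=\overline X^s-Y^s$ and $\Gamma_i:=\nabla\ell_i(\overline X^s+\xi^s_i)-\nabla\ell_i(Y^s+\zeta^s_i)$. Then
\[
\Delta^{s+1}=\Delta^s-\frac\eta{N-k}\sum_{i\notin I}\Gamma_i+\eta e^s-\eta M^s,
\]
where $e^s$ is the mean of $\nabla\ell_i(X^s_{v(i)})$ over $i\notin I$ minus its mean over all $i$. As $I$ is independent of the run, the variance formula for sampling without replacement gives $\E\|e^s\|^2\le4k/N^2$.

By co-coercivity, $\ip{\Gamma_i}{\Delta^s}\ge\|\Gamma_i\|^2-\|\Gamma_i\|\,\|\xi^s_i-\zeta^s_i\|$. Hence $-2\ip{\Gamma_i}{\Delta^s}+2\eta\|\Gamma_i\|^2\le\|\xi^s_i-\zeta^s_i\|^2$. With $a_s:=\E\|\Delta^s\|^2$, we get
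\[
a_{s+1}\le a_s+\frac{2\eta}N\sum_i\E\|\xi^s_i-\zeta^s_i\|^2+\frac{4\eta\sqrt{ka_s}}N+\frac{8\eta^2k}{N^2}+\frac{\eta^2\sigma^2}n .
\]
Sum over $s$, solve for $\max_sa_s$, and apply Jensen's inequality. \qed

\subsection{A Localised Uniform Bound}

\begin{lemma}\label{lem:offset}
Let $f_1,\dots,f_k$ be non-negative $1$-Lipschitz functions that vanish at $x^\star$, and let $\varepsilon_i$ be independent uniform signs. For every bounded non-empty set $A$,
\[
\E\sup_{x\in A}\sum_i(\varepsilon_i-\tfrac12)f_i(x)^2\le O\big(\gw(A)^2+\dist(x^\star,A)^2\big).
\]
\end{lemma}
\begin{proof}
Let $A':=A\cup\{x^\star\}$ and $W:=\gw(A')\le\gw(A)+\dist(x^\star,A)$. We may assume $W>0$. For $\rho>0$, set
\[
A_\rho:=\Big\{x\in A':\sum_if_i(x)^2\le\rho^2\Big\},\qquad F_\rho:=\sup_{x\in A_\rho}\Big|\sum_i\varepsilon_if_i(x)^2\Big| .
\]
The map $x\mapsto(f_i(x)^2)_i$ is $2\rho$-Lipschitz on $A_\rho$ and vanishes at $x^\star$. Comparing signs with Gaussians and applying Sudakov--Fernique gives $\E F_\rho=O(\rho W)$. The Khintchine--Kahane inequality \citep{lt} states that $\E F_\rho^4=O((\E F_\rho)^4)$.

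The supremum in the lemma is at most $F_W+\sum_{j\ge1}(F_{2^jW}-4^jW^2/8)_+$. Since $(F-a)_+\le F^4/a^3$, the $j$-th term has expectation $O(4^{-j}W^2)$.
\end{proof}

\subsection{Proof of Test Error Upper Bounds}\label{app:test}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:network} and \eqref{eq:tri}, it suffices to bound $\mathcal E:=\E\,r(\widehat X)-r(x^\star)$.

\emph{First branch.} Take $k=0$ and $\zeta=0$, so that \eqref{eq:Y} is centralised gradient descent. Lemma~\ref{lem:track}, \eqref{eq:tri} and \eqref{eq:central} give
\[
\mathcal E=O\big(1/\tau+\tau/N+\tau\Lambda^2+\tau\eta\sigma^2/n\big).
\]
If $\Lambda<\tau/N$ or $\Lambda>1/2$, then $\tau\Lambda^2\le\tau^2\Lambda/N+4\tau\Lambda^4$, and the theorem follows.

\emph{Second branch.} Assume $\tau/N\le\Lambda\le1/2$. Let $I$ be an independent uniform set of size $k:=\lfloor N\Lambda\rfloor\ge N\Lambda/2\ge\tau/2$. Draw an independent ghost sample $Z'_1,\dots,Z'_N$, and define $g'_i$ and $D'_i$ from it. Put
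\[
\Xi:=\Lambda\conv\{\pm g_i,\pm g'_i:i\in[N]\},\qquad\text{so that}\qquad\gw(\Xi)\le\Lambda\sqrt{2\log4N}.
\]
Define $\zeta^s_i$ by the formula for $\xi^s_i$ in \eqref{eq:network}, with each $G^j_v$ replaced by the mean of $g_l$ over $l\in\mathcal B^j_v$. Then $\zeta^s_i\in\Xi$. The difference $\xi^s_i-\zeta^s_i$ is given by the same formula with the batch means of $\nabla D_l(X^j_v)$. Young's convolution inequality, the bound on $\|\Phi_{j,s}\|$ and \eqref{eq:train} give
\[
\frac1{tN}\sum_{s,i}\E\|\xi^s_i-\zeta^s_i\|^2\le\frac{2\delta^2}{tN}\sum_{s,i}\E D_i(X^s_{v(i)})=O(\Lambda^2\mathcal E_0).
\]
By Lemma~\ref{lem:track},
\[
\mathcal R:=\E\|\widehat X-\widehat Y\|^2=O\big(\tau\Lambda^2\mathcal E_0+\tau\eta\sigma^2/n+\tau^2\Lambda/N\big).
\]

Let $A\ni\widehat Y$ be the reachable set of Lemma~\ref{lem:width}. It depends only on $I$, on $(Z_i)_{i\notin I}$ and on $\Xi$, and not on the network. It is therefore unchanged if $Z_i$ and $Z'_i$ are exchanged for any $i\in I$. Exchanging them at random gives
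\[
\E\sup_A\sum_{i\in I}(D'_i-3D_i)=\E\sup_A\sum_{i\in I}\big[(\varepsilon_i-\tfrac12)\,2D'_i+(-\varepsilon_i-\tfrac12)\,2D_i\big].
\]
Apply Lemma~\ref{lem:offset} to the functions $\sqrt{2D'_i}$ and to the functions $\sqrt{2D_i}$. By Lemma~\ref{lem:width} and \eqref{eq:train}, the right-hand side is at most $O(\tau^2\Lambda^2\log N+\tau\mathcal E_0+\mathcal R)$.

Two applications of \eqref{eq:tri} give
\[
D'_i(\widehat X)\le2\big(D'_i(\widehat Y)-3D_i(\widehat Y)\big)+12D_i(\widehat X)+7\|\widehat X-\widehat Y\|^2 .
\]
Average over $i\in I$ and take expectations. The left-hand side becomes $\mathcal E$. As $I$ is independent of the data and the run, the middle term becomes $\frac{12}N\sum_i\E D_i(\widehat X)=O(\mathcal E_0)$. Thus
\[
\mathcal E=O\Big(\mathcal E_0+\mathcal R+\frac{\tau^2\Lambda^2\log N+\tau\mathcal E_0}k\Big)
=O\Big(\mathcal E_0+\frac{\tau\eta\sigma^2}n+\frac{\tau^2\Lambda\log N}N+\tau\Lambda^4\Big).\qedhere
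\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lip}]
Let $Y^s$ be centralised subgradient descent and $\Delta^s:=\overline X^s-Y^s$. Monotonicity of subgradients gives $\ip{\partial\ell_i(\overline X^s+\xi^s_i)-\partial\ell_i(Y^s)}{\Delta^s}\ge-2\Lambda$. By \eqref{eq:mean},
\[
\E\|\Delta^{s+1}\|^2\le\E\|\Delta^s\|^2+4\eta\Lambda+4\eta^2 .
\]
Since $\eta\le\Lambda$ and $\min\{\Lambda,2\tau\}\le\sqrt{2\tau\Lambda}$, we get $\E\|\widehat X_v-\widehat Y\|=O(\sqrt{\tau\Lambda})$. Now use \eqref{eq:central} and the Lipschitz property of $r$.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

We first record two rescalings and three one-dimensional examples. We then prove Proposition~\ref{prop:hard} and deduce the theorems. By convexity, the largest Test Error of an agent is at least that of $\widehat X$.

\subsection{Setup}\label{app:elem}

Running \eqref{eq:alg} with step size $\eta$ on the loss $\beta\ell$ is the same as running it with step size $\beta\eta$ on $\ell$, and the Test Error is multiplied by $\beta$. In particular, $O(1)$ Lipschitz and smoothness constants can be reduced to $1$ at the cost of constants. The loss $\ell(\beta x,z)/\beta$ also corresponds to step size $\beta\eta$. It has the same Lipschitz constant as $\ell$, and the Test Error is divided by $\beta$.

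Let $h$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. If $N'$ real numbers $x_i$ sum to zero, then the sum of the $l$ largest is concave in $l$, so it is at least
\begin{equation}\label{eq:top}
\frac{\min\{l,N'-l\}}{2N'}\sum_i|x_i| .
\end{equation}
In the following examples, $y$ is a uniform sign.
\begin{enumerate}
\item[(i)] For the loss $h(x-1)/(2\tau)$, the iterates stay in $[0,1/2]$. The Test Error is at least $1/(16\tau)$.
\item[(ii)] For the loss $-yx+\tau h(x/\tau)$, the iterates stay in $[-\tau,\tau]$, where the updates are linear. Given the data, $\widehat X$ has mean $(1-1/t)^t\frac\tau N\sum_iy_i$. The Test Error is at least $\tau/(32N)$.
\item[(iii)] For the loss $-yx+h(x)$, with $\eta\le1$ and $t\ge2$, the iterates stay in $[-1,1]$. Place the positive labels on the agents with the largest $\psi_v$. By \eqref{eq:top}, $\frac1N\E\sum_i\psi_{v(i)}y_i$ is at least a constant times $\nu$. Moreover, $\frac1n\sum_v\psi_v\E X^s_v$ equals this number times $\eta\sum_{j=1}^{s-1}(1-\eta)^{j-1}(1-\gamma)^j$. Hence some agent has $|\E\widehat X_v|\gtrsim\min\{1,\tau,\delta\}$, and its Test Error is $\gtrsim\min\{1,\tau,\delta\}^2$.
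\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

All limits are as $N\to\infty$, uniformly in the other parameters. Set
\[
H:=2\lceil N\delta\rceil,\quad k:=\frac H{\Lg^2},\quad\lambda:=\frac8\tau,\quad\rho:=\frac\tau{N\Lg},\quad
\kappa:=\Lg^{-3}\min\Big\{1,\sqrt{\frac H\tau}\Big\},\quad\theta:=\frac{\lfloor m/2\rfloor}m .
\]
By \eqref{eq:regime}, $H$ is of order $N\delta$, and
\[
H\ge\Lg^{10},\qquad H=O(N\Lg^{-10}),\qquad H=O(\tau^2\Lg^{-10}),\qquad\gamma t\ge\Lg^{10},\qquad\eta,\lambda=o(1).
\]
For $a\in\R^n$, write $|a|_V^2:=\frac1n\sum_va_v^2$.

\paragraph{Distribution.}
An observation is a triple $(y,f,\omega)$. With probability $\theta$ it is a \emph{source}: then $f=0$, and $y=\psi_v$ for a uniform $v\in V$. Otherwise it is a \emph{sink}: then $y=0$, and $f$ is a uniform coordinate vector of $\R^H$, called its type. The \emph{tag} $\omega$ is an independent uniform signed coordinate vector of $\R^{N^3}$. Both $y$ and $\omega$ have mean zero. With probability $1-o(1)$ the tags use distinct coordinates, so that
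\[
S:=\sum_i\omega_i\in\mathcal S:=\{S'\in\{0,\pm1\}^{N^3}:\|S'\|^2=N\}.
\]

\paragraph{Codes.}
Let $\mathsf d(S,S'):=N-\ip S{S'}$, which equals $\|S-S'\|^2/2$ on $\mathcal S$. There are unit vectors $\phi_S$, $S\in\mathcal S$, with
\begin{equation}\label{eq:phi}
\|\phi_S-\phi_{S'}\|^2=O(\mathsf d(S,S')/k),\qquad\ip{\phi_S}{\phi_{S'}}\le1/4\ \text{ if }\mathsf d(S,S')>k .
\end{equation}
Indeed, features of the Gaussian kernel $\exp(-2\mathsf d/k)$ have these properties. A Johnson--Lindenstrauss projection followed by normalisation preserves them, in dimension $O(N\Lg)$.

Next, choose $c_S\in\{\pm H^{-1/2}\}^H$, with coordinates summing to zero, such that $\ip{c_S}{c_{S'}}\le1/4$ whenever $0<\mathsf d(S,S')\le k$. This can be done greedily. Each $S$ has at most $(3N^3)^{2k}<e^{H/64}$ such neighbours, and by Hoeffding's inequality each neighbour excludes a fraction at most $e^{-H/64}$ of the candidates. The vectors $U_S:=(\phi_S,c_S)$ satisfy
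\begin{equation}\label{eq:U}
\|U_S\|^2=2,\qquad\ip{U_S}{U_{S'}}\le5/4\quad\text{for }S\ne S'.
\end{equation}

\paragraph{Placement.}
Give each agent $v$ a total of $\theta m$ source slots and $(1-\theta)m$ sink slots, all carrying the value $\psi_v$. Sort the sink slots by value, and split them into an upper and a lower half, with sizes differing by at most one. The values in the two halves sum to $\pm\mu N/2$ for some $\mu\le1$. By \eqref{eq:top}, $\mu\ge\nu/6\ge1/\Lg$. Deal each half cyclically, in sorted order, into $H/2$ groups. Every group then has $(1-\theta)N/H+O(1)$ slots, whose values sum to $\pm\mu N/H+O(1)$.

Match the $H$ types to the groups, sending type $j$ to the upper half if and only if $(c_S)_j>0$. Each sink slot requests a sink of the type of its group. Divide $[-1,1]$ into $H$ equal cells. Each source slot requests a source whose label lies in the same cell as the value of the slot. Meet as many requests as possible, and fill the other slots arbitrarily. If $S\notin\mathcal S$, use any placement.

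There are $2H$ classes of requests. The supply of each is binomial, with mean within $O(1)$ of the demand. So the expected number of unmet requests is $O(\sqrt{HN})=O(N\Lg^{-5})$. By the Markov, Chernoff and Chebyshev inequalities, the following hold with probability $1-o(1)$:
\begin{itemize}
\item $S\in\mathcal S$, and at most $N\Lg^{-4}$ requests are unmet;
\item each type occurs at most $2N/H$ times;
\item $|\frac1N\sum_iy_i|\le\sqrt{\Lg/N}\le\delta\Lg^{-4}$.
\end{itemize}
We fix such a sample. From now on, only the batches are random.

Let $\bar y_v$ be the mean label at agent $v$, and define $\Pi a:=\frac1N\sum_ia_{v(i)}f_i$ for $a\in\R^n$. The Cauchy--Schwarz inequality within each type gives the first of the bounds
\begin{equation}\label{eq:place}
\|\Pi a\|\le\sqrt{\frac2H}\,|a|_V,\qquad
\Big\|\Pi\psi-\frac{\mu c_S}{\sqrt H}\Big\|=O\Big(\frac{\Lg^{-2}}{\sqrt H}\Big),\qquad
|\bar y-\theta\psi|_V=O(\Lg^{-2}).
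\end{equation}
The second follows from the group sums, after applying the same inequality to the slots with unmet requests, once for the actual types and once for the requested ones. The third follows from $|\bar y-\theta\psi|_V^2\le4\Lg^{-4}+4H^{-2}$.

\paragraph{Loss.}
Define
\[
\delta_1:=\frac{\theta\eta(1-\gamma)}{1-(1-\eta)(1-\gamma)}\in\Big[\frac\delta{12},\delta\Big],\qquad
\epsilon:=\frac{\kappa\mu\delta_1}{\lambda\sqrt H}.
\]
Then $\epsilon\simeq\epsilon_0$, and
\begin{equation}\label{eq:eps}
\frac{\kappa\tau\delta}{\sqrt H}=O(\Lg\epsilon),\qquad\frac{\epsilon^2}{k\rho^2}=O(\Lg^{-2}).
\end{equation}
Let $\mathcal C$ be the convex hull of $0$ and the points $(\rho S',-\epsilon\phi_{S'})$, $S'\in\mathcal S$. The function $\Psi(x):=\max_{g\in\mathcal C}\{\ip gx-\|g\|^2/2\}$ is convex and non-negative, and it vanishes at $0$. Its gradient is the projection onto $\mathcal C$. For a tag $\omega$, let
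\[
K_\omega:=\big\{w:\ip w{U_{S'}}\le3\epsilon/2\ \text{ for all }S'\in\mathcal S\text{ with }\ip{S'}\omega\le0\big\}.
\]
The model is $x=(p,a,q,u)$, where $p\in\R^{N^3}$, $a\in\R$, $u\in\R^H$, and $q$ lies in the space of the $\phi_S$. With $w:=(q,u)$, set
\begin{align*}
\ell(x,(y,f,\omega)):={}&-\ip\omega p+\lambda\Psi(p,q)-ya+h(a-\kappa\ip fu)\\
&+\frac9\lambda h\Big(\frac{\lambda\|w\|}3\Big)+h(\dist(w,K_\omega)).
\end{align*}
Every term is convex, $O(1)$-Lipschitz and $O(1)$-smooth. For the term $\lambda\Psi$, this uses $\lambda\rho\sqrt N\le1$ and $\lambda\epsilon\le1$. The linear terms have mean zero, and the others are non-negative and vanish at $0$. Hence we may take $x^\star=0$, and
\begin{equation}\label{eq:risk}
r(x)-r(0)\ge\E_\omega h(\dist(w,K_\omega)).
\end{equation}
The fifth term equals $\lambda\|w\|^2/2$ when $\|w\|\le3/\lambda$. The other terms have a total gradient in $w$ of norm at most $3$, so by induction the iterates never leave this ball.

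\paragraph{Step 1: the gradient of $\Psi$ reads the sample.}
Let $s_0:=2\lceil t/\sqrt\Lg\rceil$. We claim that, with probability $1-o(1)$, every iterate $p=p^s_v$ with $s_0\le s\le t$ satisfies
\begin{equation}\label{eq:lock}
S_jp_j\ge20\rho\ \text{ if }S_j\ne0,\qquad|p_j|\le8\rho\ \text{ if }S_j=0 .
\end{equation}
The term $\lambda\Psi$ contributes at most $\lambda\tau\rho=8\rho$ to each coordinate, in absolute value. As the run is multi-pass, Chernoff's bound shows that, with probability $1-o(1)$, every observation is drawn at least $bs_0/(4m)$ times in the first $s_0/2$ steps. All entries of $P^l$ are at least $1/(2n)$ for $l\ge s_0/2$. So the tags contribute at least $\eta s_0/(8N)\ge28\rho$ to $S_jp_j$ when $S_j\ne0$, and they contribute nothing to the other coordinates. This proves the claim.

Write $\nabla\Psi(p,q)=(g^p,g^q)$ and $e:=g^q+\epsilon\phi_S$. We always have $\|e\|\le2\epsilon$. Under \eqref{eq:lock}, for every $q$,
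\begin{equation}\label{eq:e}
\|e\|=O(\Lg^{-2})(\|q\|+\epsilon).
\end{equation}
To see this, write $(g^p,g^q)$ as the mean of $(\rho S',-\epsilon\phi_{S'})$ for a random $S'\in\mathcal S\cup\{0\}$, with $\phi_0:=0$. Let $\bar{\mathsf d}$ be the mean of $\mathsf d(S,S')$. At most $\mathsf d(S,S')$ non-zero coordinates of $S'$ lie outside the support of $S$. As $\|g^p\|_\infty\le\rho$, condition \eqref{eq:lock} gives
\[
\ip{p-g^p}{S-S'}\ge(19-9)\rho\,\mathsf d(S,S').
\]
The variational inequality for the projection, tested at $(\rho S,-\epsilon\phi_S)$, therefore yields
\[
10\rho^2\bar{\mathsf d}\le\ip{q-g^q}e\le(\|q\|+\epsilon)\|e\| .
\]
By \eqref{eq:phi} and Jensen's inequality, $\|e\|^2=O(\epsilon^2\bar{\mathsf d}/k)$. Combining these two bounds with \eqref{eq:eps} proves \eqref{eq:e}.

\paragraph{Step 2: a reference process writes $c_S$.}
Let $y^s_v$ and $f^s_v$ be the means of $y_i$ and $f_i$ over $\mathcal B^s_v$, and let $\alpha_s:=1-(1-\eta\lambda)^{s-1}$. Starting from zero, define
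\[
\tilde a^{s+1}=P\big((1-\eta)\tilde a^s+\eta y^s\big),\qquad
\tilde u^{s+1}_v=\sum_{v'}P_{vv'}\big((1-\eta\lambda)\tilde u^s_{v'}+\eta\kappa\tilde a^s_{v'}f^s_{v'}\big),
\]
and put $\tilde q^s:=\alpha_s\epsilon\phi_S$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:write}
\max_{s\le t,\,v}\|\tilde u^s_v-\alpha_s\epsilon c_S\|=O(\epsilon/\Lg).
\end{equation}

By induction, $|\tilde a^s_v|\le1$. Also $|\E\tilde a^s|_V\le|\frac1N\sum_iy_i|+\delta$ and $\E|\tilde a^s-\E\tilde a^s|_V^2\le\eta$. Hence $\E|\tilde a^s|_V^2=O(\delta)$. Let $\bar u^s$ be the network average of $\tilde u^s$. Unrolling as in \eqref{eq:network} gives
\begin{equation}\label{eq:uoff}
\|\tilde u^s_v-\bar u^s\|\le\kappa\Lambda=O(\epsilon\Lg^{-3}),\qquad
\frac1n\sum_v\E\|\tilde u^s_v-\bar u^s\|^2=O(\kappa^2\delta^3).
\end{equation}
Now $\bar u^{s+1}=(1-\eta\lambda)\bar u^s+\eta\kappa F^s$, where $F^s:=\frac1n\sum_v\tilde a^s_vf^s_v$. The sequence $\alpha_s\epsilon c_S$ solves the same recursion with $F:=\mu\delta_1c_S/\sqrt H$ in place of $F^s$. By summation by parts and \eqref{eq:eps}, it suffices to show that, with probability $1-o(1)$,
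\begin{equation}\label{eq:goal}
\max_{s\le t}\Big\|\eta\sum_{j<s}(F^j-F)\Big\|=O\Big(\frac{\tau\delta}{\Lg^2\sqrt H}\Big).
\end{equation}

Let $Q:=\eta(I-(1-\eta)P)^{-1}$, which has norm at most $1$, and let $a^\infty:=QP\bar y$. Decompose
\[
F^j-F=(F^j-\Pi\tilde a^j)+\Pi(\tilde a^j-a^\infty)+(\Pi a^\infty-F).
\]
The first part is a martingale difference with second moment at most $\E|\tilde a^j|_V^2/(nb)$. By Doob's inequality, its contribution to \eqref{eq:goal} has mean square $O(\tau^2\delta/(nbt))=O(\Lg^{-10}\tau^2\delta^2/H)$.

For the second part, summing the recursion for $\tilde a$ gives
\[
\eta\sum_{j<s}(\tilde a^j-a^\infty)=Q\Big(\eta P\sum_{j<s}(y^j-\bar y)-\tilde a^s\Big).
\]
By Doob's inequality and \eqref{eq:place}, its contribution has mean square $O((\eta^2t+1)/H)$. This is $O(\tau\delta/H)=O(\Lg^{-10}\tau^2\delta^2/H)$.

For the third part, $QP$ fixes constant vectors, has norm at most $\delta$ on their orthogonal complement, and maps $\theta\psi$ to $\delta_1\psi$. So $|a^\infty-\delta_1\psi|_V=O(\delta\Lg^{-2})$, and \eqref{eq:place} gives $\|\Pi a^\infty-F\|=O(\delta\Lg^{-2}/\sqrt H)$. Markov's inequality now proves \eqref{eq:goal}, and hence \eqref{eq:write}.

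\paragraph{Step 3: the algorithm follows the reference process.}
Let $T$ be the first time $s$ at which, for some agent, either $\|\tilde u^s_v-\alpha_s\epsilon c_S\|>\epsilon/4$, or $s\ge s_0$ and \eqref{eq:lock} fails. This is a stopping time, and $T>t$ with probability $1-o(1)$.

Fix $s<T$, an agent $v$ and an observation $i\in\mathcal D_v$, and drop the indices $s$ and $v$. Every $S'$ with $\ip{S'}{\omega_i}\le0$ differs from $S$. By \eqref{eq:U}, it follows that $\tilde w:=(\tilde q,\tilde u)\in K_{\omega_i}$. Put $\Delta:=(a-\tilde a,w-\tilde w)$. In these coordinates, the gradient of $\ell_i$ minus the corresponding direction of the reference process is
\[
\Gamma=\chi\,(1,0,-\kappa f_i)+(0,\pi)+\lambda\big(0,\ w-\tilde w+(e,0)\big).
\]
Here $\chi:=h'(a-\kappa\ip{f_i}u)-h'(\tilde a)$, and $\pi$ is the gradient of $h(\dist(\,\cdot\,,K_{\omega_i}))$ at $w$. That gradient vanishes at $\tilde w$. By co-coercivity of this penalty and of $h$,
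\[
\ip\Gamma\Delta\ge\chi^2-\kappa|\chi|\,|\ip{f_i}{\tilde u}|+\|\pi\|^2+\lambda\|w-\tilde w\|^2-\lambda\|e\|\,\|w-\tilde w\| .
\]
Also $\|\Gamma\|^2\le6(\chi^2+\|\pi\|^2+\lambda^2\|w-\tilde w\|^2+\lambda^2\|e\|^2)$. As $\eta,\lambda=o(1)$, we obtain
\begin{equation}\label{eq:step}
\|\Delta-\eta\Gamma\|^2\le\|\Delta\|^2+\eta\kappa^2\ip{f_i}{\tilde u}^2+\eta\lambda\big(2\|e\|^2-\tfrac12\|w-\tilde w\|^2\big).
\end{equation}
By convexity, \eqref{eq:step} can be averaged over the batches, and multiplication by $P$ does not increase the sum of squared norms. It remains to add up the two error terms over $s<T$, $s\le t$.

For $s<s_0$, the bracket in \eqref{eq:step} is at most $8\epsilon^2$. For $s\ge s_0$, it is at most $O(\Lg^{-4}\epsilon^2)$, by \eqref{eq:e} and $\|q\|\le\|w-\tilde w\|+\epsilon$. Its total contribution is therefore $O(\epsilon^2/\sqrt\Lg)$.

The average of $\ip{f_i}{\tilde u}^2$ over agents and batches has conditional mean
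\[
\frac1N\sum_i\ip{f_i}{\tilde u^s_{v(i)}}^2\le\frac4H\|\bar u^s\|^2+\frac2n\sum_v\|\tilde u^s_v-\bar u^s\|^2,
\]
and $\|\bar u^s\|\le2\epsilon$ for $s<T$. By \eqref{eq:uoff}, its total expected contribution is $O(\tau\kappa^2\epsilon^2/H+\tau\kappa^4\delta^3)$. The first term is $O(\Lg^{-6}\epsilon^2)$ by the choice of $\kappa$. By \eqref{eq:eps} and $H\delta=O(\tau)$, the second is $O(\kappa^2\Lg^2\epsilon^2)=O(\Lg^{-4}\epsilon^2)$. We conclude that
\begin{equation}\label{eq:follow}
\max_{s\le t}\E\Big[\mathbf 1_{\{s\le T\}}\frac1n\sum_v\|\Delta^s_v\|^2\Big]=o(\epsilon^2).
\end{equation}

\paragraph{Step 4: test points trigger the penalty.}
Let $\widehat w$ be the $w$-part of $\widehat X$. We have $\frac1t\sum_s\alpha_s\ge1-1/(\lambda\tau)=7/8$. By \eqref{eq:write} and \eqref{eq:follow}, with probability $1-o(1)$,
\[
\ip{\widehat w}{U_S}\ge(7/4-o(1))\epsilon .
\]
A fresh tag satisfies $\ip S\omega\le0$ with probability $1-o(1)$. For such a tag,
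\[
\dist(\widehat w,K_\omega)\ge\frac{(1/4-o(1))\epsilon}{\sqrt2}\ge\frac\epsilon6 .
\]
The excess risk is never negative, so \eqref{eq:risk} gives $\E\,r(\widehat X)-r(0)\ge\frac12h(\epsilon/6)\gtrsim\min\{\epsilon_0,\epsilon_0^2\}$. \qed

\subsection{Proof of Test Error Lower Bounds}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first bound follows from examples (i)--(iii). For the second, suppose that $\delta^2\le\Lg^c\tau/N$ with $c\ge0$. Use the first rescaling of Appendix~\ref{app:elem} with $\beta:=\Lg^{-c-10}$. This turns the loss of Proposition~\ref{prop:hard} into a smooth problem, and replaces $(\tau,\delta)$ by $(\tau',\delta'):=(\beta\tau,\beta\delta)$. As $\tau\le N$, we have $\delta'\le\Lg^{-10}$ and $N\delta'^2\le\tau'$.

If $\tau'\delta'<\Lg^{10}$ or $N\delta'^2<\Lg^{10}$, then $\tau\delta^2\lesssim1/\tau+\tau/N$, and the first bound suffices. Otherwise \eqref{eq:regime} holds for $(\tau',\delta')$, and Proposition~\ref{prop:hard} gives the claim.
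\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:lip}]
The first bound follows from examples (i) and (ii), and from (iii) under the second rescaling with $\beta:=1/\min\{\tau,\delta\}$.

Now suppose that $\delta\le\Lg^c\tau/N$ with $c\ge0$, so that $\tau/\delta\ge N\Lg^{-c}$. Use the second rescaling with $\beta:=\Lg^{-c-10}/\delta$, which keeps $x^\star=0$. The new parameters $\delta'=\Lg^{-c-10}$ and $\tau'=\delta'\tau/\delta$ satisfy \eqref{eq:regime}, and they give $\epsilon_0^2\simeq\tau/\delta$. By Proposition~\ref{prop:hard}, the Test Error is $\gtrsim\beta^{-1}\sqrt{\tau/\delta}\simeq\sqrt{\tau\delta}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Amir et al.(2021)]{amir} I.~Amir, T.~Koren and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.
\bibitem[Bassily et al.(2020)]{bassily} R.~Bassily, V.~Feldman, C.~Guzm\'an and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.
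\bibitem[Burla and Livni(2026)]{burla} T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
\bibitem[Dandi et al.(2022)]{dandi} Y.~Dandi, A.~Koloskova, M.~Jaggi and S.~U. Stich. Data-heterogeneity-aware mixing for decentralized learning. arXiv:2204.06477, 2022.
\bibitem[Dodis et al.(2008)]{dodis} Y.~Dodis, R.~Ostrovsky, L.~Reyzin and A.~Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. \emph{SIAM J. Comput.}, 2008.
\bibitem[Feldman(2016)]{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem[Feldman and Vondrak(2019)]{fv} V.~Feldman and J.~Vondrak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019. arXiv:1902.10710.
\bibitem[Foster et al.(2019)]{foster} D.~J. Foster, S.~Greenberg, S.~Kale, H.~Luo, M.~Mohri and K.~Sridharan. Hypothesis set stability and generalization. \emph{NeurIPS}, 2019.
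\bibitem[Hardt et al.(2016)]{hardt} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Koloskova et al.(2020)]{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi and S.~U. Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
\bibitem[Kong et al.(2021)]{kong} L.~Kong, T.~Lin, A.~Koloskova, M.~Jaggi and S.~U. Stich. Consensus control for decentralized deep learning. \emph{ICML}, 2021.
\bibitem[Le Bars et al.(2023)]{lebarstop} B.~Le Bars, A.~Bellet, M.~Tommasi, E.~Lavoie and A.-M. Kermarrec. Refined convergence and topology learning for decentralized SGD with heterogeneous data. \emph{AISTATS}, 2023.
\bibitem[Le Bars et al.(2024)]{lebars} B.~Le Bars, A.~Bellet, M.~Tommasi, K.~Scaman and G.~Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. \emph{ICML}, 2024.
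\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Liang et al.(2015)]{liang} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Livni(2024)]{livni} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. \emph{NeurIPS}, 2024.
\bibitem[McMahan et al.(2017)]{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Nedi\'c and Ozdaglar(2009)]{nedic} A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Trans. Automat. Control}, 2009.
\bibitem[Nikolakakis et al.(2023)]{niko} K.~E. Nikolakakis, A.~Karbasi and D.~Kalogerias. Select without fear: almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.
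\bibitem[Richards and Rebeschini(2020)]{rr} D.~Richards and P.~Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. \emph{JMLR}, 2020. arXiv:1809.06958.
\bibitem[Schliserman et al.(2025)]{schliserman} M.~Schliserman, U.~Sherman and T.~Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. \emph{ALT}, 2025.
\bibitem[Shalev-Shwartz et al.(2010)]{shalev} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem[Srebro et al.(2010)]{srebro} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem[Sun et al.(2021)]{sun} T.~Sun, D.~Li and B.~Wang. Stability and generalization of the decentralized stochastic gradient descent. \emph{AAAI}, 2021.
\bibitem[Wang et al.(2026)]{wang} J.~Wang, P.~Luo, Z.~Wen, D.~Li and T.~Sun. Unveiling high-probability generalization in decentralized SGD. arXiv:2605.10205, 2026.
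\bibitem[Zhu et al.(2022)]{zhu} T.~Zhu, F.~He, L.~Zhang, Z.~Niu, M.~Song and D.~Tao. Topology-aware generalization of decentralized SGD. \emph{ICML}, 2022.
\end{thebibliography}
\end{document}
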